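\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[shortlabels]{enumitem}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}
\newtheorem{Lemma}{Lemma}[section]
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\hH}{\widehat{H}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{Optimal Information Privacy Without a Trusted Curator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sensors in an Internet of Things network report to a fusion center that should detect a public hypothesis but learn little about a private one. The best tradeoff between these aims is that of a trusted curator who collects all raw observations. We determine exactly when a large network can reach this tradeoff with no curator, secret key or private channel. Let the two hypotheses take $L$ and $m$ values, and let the observations be i.i.d.\ given a hidden state with at least $Lm$ possible values. The curator's tradeoff is attainable for all priors and hypotheses if and only if, for each $2\le\ell\le L$, any $\ell m$ of the sensor distributions satisfy at most $\ell-2$ independent linear relations. When this holds, it suffices for each sensor to broadcast one locally differentially private bit after hearing the earlier bits. When it fails, no amount of public interaction suffices. For binary hypotheses, generic four-letter sensors qualify, three-letter sensors do not, and all sensors qualify once they are pooled in threes. We also show that no bounded number of rounds can replace the feedback. Finally, for arbitrarily dependent observations, gateways that read three sensors at a time reproduce any binary curator exactly, with no further leakage about a binary private hypothesis.
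\end{abstract}

\section{Introduction}

An Internet of Things (IoT) network gathers observations from many inexpensive sensors so that a service provider can decide whether some event has occurred. In the decentralized detection model of such a network \cite{Tsi88}, every sensor compresses what it sees into a short message, and a fusion center decides from the messages.

The messages usually reveal more than the event. Consider a household whose devices report to a utility company so that it can detect a water leak. The same reports indicate whether anybody is at home, and the two questions are correlated because leaks last longer in an empty house. Following Sun, Tay and He \cite{STH}, we call the first question the public hypothesis and the second the private hypothesis. We ask for \emph{information privacy}: whatever the fusion center receives, its posterior for the private hypothesis must stay close to the prior. The most accurate way to meet this requirement is to hand all observations to a trusted curator, who releases only a sanitized decision. The premise of \cite{STH} is that a sensor network has no such party.

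This paper asks what is lost by giving up the curator. We show that a large network need lose nothing if each sensor can hear the messages sent before its own and the sensor distributions satisfy a mild rank condition. The condition is also necessary. The feedback consists only of bits that the fusion center already has.

\subsection{Related Work}

Information privacy was introduced in \cite{CF12}. The problem faced by a curator is by now well understood, through linear programming \cite{RG21} and through descriptions of the most informative private signals \cite{HST,SY24,XZ25}.

Much less is known without a curator. The paper \cite{STH} learns local privacy mappings by an algorithm that converges to a critical point. It proposes two further directions, multilayer networks and simultaneous data and information privacy, for which design methods were later given in \cite{Multi,ST18b}. The reference \cite{ST18a} treats many sensors by limiting the error exponent for the private hypothesis, which is weaker than a fixed privacy budget. For linear Gaussian estimation, \cite{WST20} characterizes when privacy, measured by Cram\'er--Rao bounds, can be made arbitrarily strong at no loss of utility. Interaction between two agents is studied in \cite{MS16}. Closest to our question is the work of Kurri \emph{et al.}\ \cite{Kurri}, in which the fusion center may learn only the class to which the sensor distribution belongs. They prove an impossibility result and bypass it with a secret key shared by the sensors. To our knowledge, no earlier work determines when public messages alone attain the curator's tradeoff.

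Without a privacy constraint, sequential feedback does not improve the Neyman--Pearson error exponent \cite{Tay12}. Interaction is known to reduce sample complexity under local differential privacy \cite{JMNR}. The reference \cite{NST23} gives abstract criteria for implementing a signal by a sequence of restricted experiments.

Our proofs borrow several ideas. The first step of our construction is a discrete form of stochastic localization under linear constraints \cite{Eldan,EKZ}. The second combines the dimension counting of discrepancy theory \cite{BF81,LM15} with the idea of realizing one measurement by many weak ones \cite{OB05}. Our converse examines the first moment at which a transcript becomes informative, as is done for secure computation in \cite{MPR09}.

\subsection{Our Contributions}

Let the public and private hypotheses take $L$ and $m$ values, respectively.
\begin{enumerate}
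\item We give a necessary and sufficient condition on the sensors for a large exchangeable network to attain the curator's tradeoff in every detection problem (Theorem~\ref{thm:main}). The hidden state may contain arbitrary nuisance parameters.
\item Under this condition, we emulate any curator with one bit per sensor, at any prescribed level of local differential privacy (Theorem~\ref{thm:emulate}). If the state determines the private hypothesis, the whole transcript reveals no more about that hypothesis than the curator's output does. If there are also finitely many states, the excess error decays exponentially in the number of sensors.
\item We show that gateways that pool $L(m-1)+1$ sensors always suffice, and that this number is optimal (Corollary~\ref{cor:pool}). If the groups can be chosen adaptively, the same number suffices for arbitrarily dependent observations (Theorem~\ref{thm:dependent}).
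\item We show that in general a bounded number of rounds cannot attain the curator's tradeoff, for any privacy budget and any number of sensors (Theorem~\ref{thm:rounds}). This includes the parallel architecture of \cite{STH}.
\end{enumerate}

Section~\ref{sec:model} sets up the model and the rank condition. Section~\ref{sec:design} states the main results and outlines the construction. Section~\ref{sec:arch} treats other architectures, and Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

\emph{Notations:} We write $[k]=\{1,\ldots,k\}$ and $(x)_+=\max\{x,0\}$. The integral of $f$ against a measure $\mu$ is $\mu(f)$, and $f\mu$ is the measure with density $f$ with respect to $\mu$. A norm without a subscript is the supremum norm. Mutual information is denoted by $I$, and logarithms are natural.

\section{Problem Formulation and Information Privacy}\label{sec:model}

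In this section we describe the network and the benchmark set by a curator, and introduce the condition that decides whether the benchmark can be reached.

\subsection{System Model}

Let $H\in[L]$ be the public hypothesis and $G\in[m]$ the private hypothesis, where $L,m\ge2$. A hidden state $\Theta$ takes values in a standard Borel space $\Omega$. Given $\Theta=\theta$, the observations $X^1,X^2,\ldots$ are independent of $(H,G)$ and are i.i.d.\ with distribution $P_\theta$ on a standard Borel space $\calX$. The map $\theta\mapsto P_\theta$ is measurable and injective. We call $(P_\theta)$ the \emph{sensor family}, and we call a joint distribution of $(\Theta,H,G)$ a \emph{problem}.

By de Finetti's theorem, this model covers every infinite sequence of observations that is exchangeable given $(H,G)$. We say that $G$ is \emph{identifiable} if it is a function of $\Theta$. The classical conditionally i.i.d.\ model is the case $\Theta=(H,G)$.

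A \emph{public protocol} uses finitely many sensors and a bounded number of messages from finite alphabets. The messages so far determine who speaks next. The speaker's message depends on those messages, its own observation and its own random seed. The seeds are independent of each other and of everything else, and a sensor may speak many times. The fusion center sees the whole transcript $Z=(Z_1,Z_2,\ldots)$ and computes a decision $\hH$ from it.

Our constructions need much less. In an \emph{$\alpha$-private one-bit protocol}, sensors $t=1,\ldots,s$ speak once each, in order. Sensor $t$ sends $z\in\{-1,1\}$ with probability
\begin{align}\label{eq:rule}
\tfrac12\bigl(1+z\phi(X^t)\bigr),\qquad \|\phi\|\le\tanh(\alpha/2),
\end{align}
where the rule $\phi$ is determined by the earlier bits. Changing one observation changes the probability of any transcript by a factor of at most $e^\alpha$. The protocol is therefore $\alpha$-locally differentially private \cite{DJW13}.

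\subsection{Information Privacy}

\begin{Definition}[Information privacy \cite{CF12}]
Let $0\le\epsilon<\infty$. A discrete random variable $Z$ is $\epsilon$-information private if, for all $g$ and $z$ of positive probability,
\begin{align}\label{eq:ip}
e^{-\epsilon}\le\frac{\P(G=g\mid Z=z)}{\P(G=g)}\le e^{\epsilon}.
\end{align}
\end{Definition}

A protocol is $\epsilon$-information private if its whole transcript is. The case $\epsilon=0$ is \emph{perfect privacy}.

A \emph{curator} is a random variable $Y\in[L]$ generated from $\Theta$ by a Markov kernel. We call its values \emph{labels}. The curator's tradeoff is
\begin{align*}
P^*(\epsilon)=\inf\{\P(Y\ne H): Y\text{ is an $\epsilon$-information private curator}\}.
\end{align*}
Any decision computed from the observations is distributed as a curator, and post-processing preserves \eqref{eq:ip}. Hence no $\epsilon$-information private system, centralized or not, has error below $P^*(\epsilon)$, however many sensors it uses.

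For a finite set $S\subset\Omega$, let
\begin{align*}
\nu(S)=|S|-\dim\operatorname{span}\{P_\theta:\theta\in S\}
\end{align*}
be the number of independent linear relations among its sensor distributions.

\begin{Definition}[Regular family]
The sensor family is $(L,m)$-regular if
\begin{align}\label{eq:regular}
\nu(S)\le\ell-2\quad\text{whenever } 2\le\ell\le L\text{ and }|S|\le\ell m .
\end{align}
\end{Definition}

For $L=2$, this says that any $2m$ or fewer of the $P_\theta$ are linearly independent. In general it is a lower bound on the generalized Hamming weights \cite{Wei91} of the space of relations.

\begin{Example}\label{ex:regular}
If any $L(m-1)+2$ or fewer of the $P_\theta$ are linearly independent, then \eqref{eq:regular} holds. Thus the Gaussian location and Poisson families are regular for all $L$ and $m$.

Now let $\calX$ and $\Omega$ be finite, with $|\Omega|\ge Lm$. Taking $\ell=L$ shows that regularity requires
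\begin{align*}
|\calX|\ge L(m-1)+2 .
\end{align*}
For Lebesgue almost every family this is also sufficient, because any $|\calX|$ or fewer of its members are linearly independent. For binary hypotheses the threshold is four letters, regardless of the number of states.
\end{Example}

\section{Privacy Mapping Design}\label{sec:design}

In this section we characterize the sensor families that need no curator, describe their privacy mappings, and show that the mappings can be learned from data.

\subsection{Attaining the Curator's Tradeoff}

\begin{Theorem}\label{thm:main}
Suppose that $|\Omega|\ge Lm$. The following are equivalent.
\begin{enumerate}[(i)]
\item The sensor family is $(L,m)$-regular.
\item For every problem and all $\epsilon,\alpha,\delta>0$, some $\alpha$-private one-bit protocol is $\epsilon$-information private and satisfies
\begin{align*}
\P(\hH\ne H)\le P^*(\epsilon)+\delta .
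\end{align*}
The same holds for $\epsilon=0$ whenever $G$ is identifiable.
\item For every problem in which $H$ and $G$ are independent and are functions of $\Theta$, the infimum of $\P(\hH\ne H)+I(G;Z)$ over all public protocols is zero.
\end{enumerate}
The implication from (i) to (ii) holds for every $\Omega$.
\end{Theorem}

The theorem is a dichotomy. Either very noisy single bits attain the whole optimal tradeoff in every problem, or there is a problem with $P^*(0)=0$ in which no public protocol makes both the error and the average leakage small. In the first case, adding data privacy to information privacy costs sensors but does not change the limiting accuracy.

We prove Theorem~\ref{thm:main} in Appendix~\ref{app:main}. Its positive part comes from the following more precise result.

\begin{Theorem}\label{thm:emulate}
Suppose that the sensor family is $(L,m)$-regular. Fix a problem, a curator $Y$ and $\alpha>0$. In each of the following cases, for every $\delta>0$ there is an $\alpha$-private one-bit protocol with $\P(\hH\ne H)\le\P(Y\ne H)+\delta$ and the stated property.
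\begin{enumerate}[(i)]
\item If $G$ is identifiable, a random transcript $\widetilde Z$ can be generated from $Y$ alone so that $(G,\widetilde Z)$ has exactly the distribution of $(G,Z)$.
\item If moreover $\Theta$ has finite support and $Y$ is $\epsilon$-information private for some $\epsilon\ge0$, then (i) holds with $O(\log(1/\delta))$ sensors as $\delta\to0$.
\item If $G$ is arbitrary and $Y$ is $\epsilon$-information private with $\epsilon>0$, the protocol is $\epsilon$-information private.
\end{enumerate}
\end{Theorem}
\begin{IEEEproof}
See Appendix~\ref{app:emulate}.
\end{IEEEproof}

Part (i) involves no approximation in privacy, and it is not tied to \eqref{eq:ip}. It applies to every leakage measure that obeys data processing, such as mutual information or the average of the Type I and II errors used in \cite{STH}. The constant in (ii) depends on the family, the problem, $Y$ and $\alpha$.

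\subsection{Iterative Construction}

No party ever samples $Y$. Instead, all parties use the transcript to update a joint distribution of a label and the state. The conditional distribution of $G$ given each label is held fixed. The construction has two steps.

\subsubsection{Localizing the state}
Each sensor sends a bit that is independent of $G$ given $Y$ and the past. This imposes only $L(m-1)$ linear equations on its rule, however large $\Omega$ is. Informative rules therefore exist until the posterior concentrates on states whose distributions span at most $L(m-1)+1$ dimensions. By regularity there are fewer than $Lm$ such states.

\subsubsection{Rounding to one label}
The joint distribution now has finitely many atoms, and we move their masses along a random walk until one label is left. When $\ell$ labels remain, the walk has at least $\ell-1$ free directions, and one more for each atom beyond $\ell m$. Each linear relation among the remaining $P_\theta$ costs one direction. Condition \eqref{eq:regular} guarantees that a direction is always left.

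Rules of the form \eqref{eq:rule} never exclude a state, so the true posterior only approximates a finitely supported one. To obtain exact privacy we add to each step a correction with $m$ unknowns and $m$ equations. This leaves the count unchanged, so the same condition governs perfect and approximate privacy.

\subsection{Extension to Unknown Distributions}

Suppose, as in \cite{STH}, that $\calX$ is finite and that we know only $n$ i.i.d.\ samples of $(X^1,\ldots,X^s,H,G)$. Consider the $\alpha$-private one-bit protocols on $s$ sensors that are $(\epsilon-n^{-1/3})$-information private under the empirical distribution, and choose one with the smallest empirical error.

\begin{Corollary}
Fix an $(L,m)$-regular family, a problem and $\epsilon,\alpha,\delta>0$. For each sufficiently large $s$, with probability tending to one as $n\to\infty$, the chosen protocol is $\epsilon$-information private and has error at most $P^*(\epsilon)+\delta$.
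\end{Corollary}
\begin{IEEEproof}
Given the observations, every transcript has probability at least $(1+e^\alpha)^{-s}$. Hence the error and the logarithms of the ratios in \eqref{eq:ip} are estimated to within $O(n^{-1/2})$ in probability, uniformly over protocols. This gives privacy.

Next take a nearly optimal curator and, with a small probability, replace its output by an independent copy. Its budget becomes strictly smaller than $\epsilon$. By Theorem~\ref{thm:emulate}(iii), some protocol has budget below $\epsilon$ and error at most $P^*(\epsilon)+\delta/2$. That protocol is empirically feasible with probability tending to one.
\end{IEEEproof}

\section{Multilayer and Parallel Networks}\label{sec:arch}

In this section we show that small gateways remove the regularity condition, and that feedback cannot be removed. Throughout, let
\begin{align*}
d=L(m-1)+1,
\end{align*}
so that $d=3$ for binary hypotheses.

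\subsection{Gateways of Constant Size}

Divide the sensors into fixed disjoint groups of size $k$, each read by a gateway. A gateway acts as a single sensor with distribution $P_\theta^{\otimes k}$.

\begin{Corollary}\label{cor:pool}
For every sensor family, gateways of size $d$ satisfy Theorem~\ref{thm:main}(ii). If $|\calX|=2$ and $|\Omega|\ge Lm$, gateways of any smaller size violate Theorem~\ref{thm:main}(iii).
\end{Corollary}
\begin{IEEEproof}
Let $\theta_0,\ldots,\theta_j$ be distinct, with $j\le d$. For $1\le i\le j$, choose a bounded $\phi_i$ with $P_{\theta_0}(\phi_i)=1$ and $P_{\theta_i}(\phi_i)=0$. Then $\prod_i\phi_i(X^i)$ has mean one under $\theta_0$ and mean zero under the other $\theta_i$. So any $d+1$ or fewer of the $P_\theta^{\otimes d}$ are linearly independent, and Example~\ref{ex:regular} applies.

If $|\calX|=2$, the $P_\theta^{\otimes k}$ span at most $k+1$ dimensions. For $k<d$, any $Lm$ states then have $\nu\ge L-1$.
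\end{IEEEproof}

A central party could run this protocol internally. Thus, for $\epsilon>0$ or identifiable $G$, the value $P^*(\epsilon)$ is indeed the limiting error of a curator who sees the observations rather than $\Theta$.

Now drop exchangeability. Let $\calX$ be finite, let $X=(X^1,\ldots,X^s)$, and let $(X,H,G)$ have any joint distribution. In a \emph{gateway protocol of size $k$}, the past messages select a set $J$ of at most $k$ sensors and a kernel. A gateway applies this kernel to $X^J=(X^t)_{t\in J}$, using fresh randomness, and broadcasts the result.

\begin{Theorem}\label{thm:dependent}
For every kernel $W$ from $\calX^s$ to $[L]$, there is a gateway protocol of size $d$ that sends at most $(s|\calX|)^d$ bits and then a label $Y$, such that $Y$ has distribution $W(\cdot\mid X)$ given $X$, and the transcript is independent of $G$ given $Y$. For $L=m=2$, size two does not suffice.
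\end{Theorem}
\begin{IEEEproof}
See Appendix~\ref{app:dependent}.
\end{IEEEproof}

Here the emulation is exact for every finite $s$. Unlike Theorem~\ref{thm:emulate}, this result offers no data privacy: the transcript may reveal much about $X$.

\subsection{The Need for Feedback}

In an \emph{$r$-round protocol}, any finite number of sensors speak simultaneously in each round, knowing the messages of earlier rounds. The parallel network of \cite{STH} has $r=1$.

\begin{Theorem}\label{thm:rounds}
Suppose that three states $1,2,3$ satisfy $P_i\le BP_j$ for all $i,j$ and some $B<\infty$. Let them be equally likely, with $(H,G)$ equal to $(1,1)$, $(2,1)$ and $(2,2)$, respectively. Every $\epsilon$-information private $r$-round protocol satisfies
\begin{align*}
\P(\hH\ne H)-P^*(\epsilon)\ge
\begin{cases}
\frac16B^{-2r},&\epsilon=0,\\[2pt]
\frac1{12}\exp\bigl(-(8\epsilon+\log4)(2B+1)^r\bigr),&\epsilon>0.
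\end{cases}
\end{align*}
\end{Theorem}
\begin{IEEEproof}
See Appendix~\ref{app:rounds}.
\end{IEEEproof}

These bounds do not depend on the number of sensors or on the message alphabets. If the three distributions are linearly independent, Theorem~\ref{thm:emulate}(ii) applies to them. The number of rounds needed for excess error $\delta$ under perfect privacy is then of exact order $\log(1/\delta)$.

\section{Conclusions}\label{sec:concl}

A large sensor network can do without a trusted curator in all problems exactly when its sensor distributions satisfy \eqref{eq:regular}. One public, locally private bit per sensor is then enough, and gateways of constant size make the condition automatic. The loss suffered by a parallel network with regular sensors is thus due to the absence of feedback.

Some questions remain open. A family that is not regular may still match the curator in particular problems, and we have not classified these. We have bounded the number of sensors only in the setting of Theorem~\ref{thm:emulate}(ii). We also do not know whether regularity suffices for perfect privacy when $G$ is not identifiable.

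\appendices

\section{Proof of Theorem~\ref{thm:emulate}}\label{app:emulate}

Put
\begin{align*}
a_g(\theta)=\P(G=g\mid\Theta=\theta),\quad c_y(\theta)=\P(H\ne y\mid\Theta=\theta),\quad q_y(g)=\P(G=g\mid Y=y).
\end{align*}
If $G$ is identifiable, the $a_g$ are the indicators of a partition of $\Omega$. Discard the values of $G$ of probability zero, the states that can produce them, and the labels of probability zero. Condition \eqref{eq:regular} is inherited by smaller $L$ and $m$, and the case of a single label is trivial.

We may assume that every $q_y(g)$ is positive. This is automatic in (ii) and (iii). In (i), replace $Y$ with a small probability by a uniform label. The new curator can be generated from the old one.

A probability measure $\xi$ on $[L]\times\Omega$, with marginals $\xi_Y$ and $\xi_\Theta$, is \emph{admissible} if
\begin{align*}
\int a_g(\theta)\,\xi(y,d\theta)=\xi_Y(y)\,q_y(g)\quad\text{for all }y,g.
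\end{align*}
Its error is $\calE(\xi)=\int c_y(\theta)\,d\xi$. The distribution of $(Y,\Theta)$ is admissible, with error $\P(Y\ne H)$.

Let $\{A_j\}_{j\ge1}$ be a countable algebra generating the measurable sets of $\calX$. Give $\Omega$ the metric
\begin{align*}
\sum_j2^{-j}|P_\theta(A_j)-P_{\theta'}(A_j)|+\sum_g|a_g(\theta)-a_g(\theta')|+\sum_y|c_y(\theta)-c_y(\theta')| .
\end{align*}
It is totally bounded, and its Borel sets are measurable. Let $\|F\|_{BL}=\|F\|+\operatorname{Lip}(F)$. This norm is submultiplicative, and we write $\|\cdot\|_*$ for the dual norm on signed measures.

At any point of a protocol, let $\mu$ be the posterior of $\Theta$, let $\phi$ be the next rule, and put $f(\theta)=P_\theta(\phi)$. Alongside the protocol we build the generator of $\widetilde Z$. Given $Y=y$ and the same past bits, it emits a bit with mean $\beta_y\in(-1,1)$. Let $\sigma$ be the posterior of $Y$ in this second experiment. After the bit $z$,
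\begin{align}\label{eq:update}
\mu'=\frac{(1+zf)\mu}{1+z\mu(f)},\qquad \sigma'=\frac{(1+z\beta)\sigma}{1+z\sigma(\beta)} .
\end{align}
Call the step \emph{matched} if
\begin{align}\label{eq:matched}
\mu(fa_g)=\sum_y\sigma(y)q_y(g)\beta_y\quad\text{for all }g.
\end{align}
The two sides are the conditional means of the next bit times $\mathbf 1_{\{G=g\}}$ in the two experiments. By induction, if all steps are matched, then $(G,Z)$ and $(G,\widetilde Z)$ have the same distribution. Branches that end early can be padded with the matched step $\phi=0$, $\beta=0$.

\begin{Lemma}[Localization]\label{lem:localize}
There is an infinite sequence of matched steps of the form \eqref{eq:rule} such that the posterior $\xi^t$ of $(Y,\Theta)$ after $t$ bits is admissible and has marginals $\sigma$ and $\mu$. Almost surely there is a finitely supported admissible $\xi^\infty$ with $\|\xi^t(y,\cdot)-\xi^\infty(y,\cdot)\|_*\to0$ for all $y$.
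\end{Lemma}
\begin{IEEEproof}
Let $d=L(m-1)+1$. Assign to each step a $d$-tuple of sets from $\{A_j\}$, so that every tuple is used infinitely often. Let $\chi:\calX\to\{0,1\}^d$ be the vector of indicators of the current tuple, and let $\psi(\theta)=P_\theta(\chi)$. Choose a Euclidean unit vector $v$ such that, for each $y$,
\begin{align*}
\E[v\cdot\psi(\Theta)\mid Y=y,\ G=g,\ \text{past bits}]
\end{align*}
does not depend on $g$. This is possible because there are only $d-1$ homogeneous equations. Use the rule
\begin{align*}
\phi=\kappa_0\,v\cdot(\chi-\mu(\psi)),\qquad \kappa_0=\tanh(\alpha/2)/\sqrt d ,
\end{align*}
and let $\beta_y$ be the common conditional mean of $f(\Theta)$ for the label $y$. Then \eqref{eq:matched} holds and $\mu(f)=0$. The new posterior $(1+zf)\xi^t$ is admissible, with label marginal $\sigma'$.

Let $\xi^\infty$ be a regular conditional distribution of $(Y,\Theta)$ given all the bits. By the Arzel\`a--Ascoli theorem, the unit ball of $\|\cdot\|_{BL}$ is totally bounded in the supremum norm. Martingale convergence, applied to a countable dense subset of this ball, gives the stated convergence. In particular, $\xi^\infty$ is admissible.

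At a step that uses $\psi$, we have
\begin{align*}
|v\cdot(\mu'(\psi)-\mu(\psi))|=\kappa_0\,v^{T}\Cov_\mu(\psi)\,v .
\end{align*}
The left side tends to zero. Hence, almost surely, the covariance matrix of every such $\psi$ under $\xi^\infty_\Theta$ is singular. The functions $\theta\mapsto P_\theta(A_j)$ and the constants therefore span at most $d$ dimensions in $L^2(\xi^\infty_\Theta)$. By continuity, the same holds for their restrictions to the support of $\xi^\infty_\Theta$. Any $Lm$ points of this support would have $\nu\ge Lm-d=L-1$, contrary to \eqref{eq:regular}. So the support is finite. It has full measure because the metric is separable.
\end{IEEEproof}

For the second step, fix a finitely supported admissible measure $\xi^\circ$ with $M_0$ atoms. We maintain an admissible reference measure $\xi$ on these atoms. A label is \emph{live} if $\xi_Y(y)>0$. We measure the distance from the two posteriors to $\xi$ by
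\begin{align*}
\Delta=\|\mu-\xi_\Theta\|_*+\|\sigma-\xi_Y\|_1 .
\end{align*}
Constants below may depend on $\xi^\circ$, $\alpha$ and the data of the theorem, but not on $\xi$, $\mu$ or $\sigma$.

\begin{Lemma}[One step]\label{lem:step}
There are $\kappa\in(0,1/2]$ and $K\ge2$ with the following property. If at least two labels are live and $\Delta\le1/K$, then there are a rule $\phi$ as in \eqref{eq:rule}, numbers $|\beta_y|\le\kappa$, and a function $b$ on the atoms of $\xi$ with $\|b\|=\kappa$, such that for $z=\pm1$ the measure $\xi'=(1+zb)\xi$ is admissible and
\begin{align*}
|\mu(f)|\le K\Delta,\qquad \Delta'\le K\Delta .
\end{align*}
Here $\Delta'$ is computed from $(\mu',\sigma',\xi')$. If $G$ is identifiable, the step is matched.
\end{Lemma}
\begin{IEEEproof}
Let $\ell$ labels be live, and let the live label $y$ have $M_y$ atoms. Put $M=\sum_yM_y$ and $M^*=\sum_y\min\{m,M_y\}$, and let $S$ be the support of $\xi_\Theta$. Let $\calB$ be the space of functions $b$ on the atoms such that $\xi(b)=0$ and, for each live $y$ and some number $\beta_y$,
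\begin{align}\label{eq:b}
\sum_\theta\xi(y,\theta)\,b(y,\theta)\,a_g(\theta)=\xi_Y(y)\,q_y(g)\,\beta_y\quad\text{for all }g.
\end{align}
Summing over $g$ shows that $\beta_y$ is the average of $b(y,\cdot)$ under $\xi$. Set $\beta_y=0$ for the other labels. If $b\in\calB$ and $\|b\|<1$, then $(1+zb)\xi$ is admissible, with label marginal $(1+z\beta)\xi_Y$ and state marginal $(1+z\bar b)\xi_\Theta$, where
\begin{align*}
\bar b(\theta)=\sum_y\xi(y,\theta)b(y,\theta)/\xi_\Theta(\theta),\qquad\theta\in S.
\end{align*}

For fixed $y$, the left side of \eqref{eq:b} is a linear map of $b(y,\cdot)$ into $\Real^m$. Its rank is at most $\min\{m,M_y\}$, and its image contains $q_y$ because $\xi$ is admissible. The preimage of the line through $q_y$ thus has dimension at least $M_y-\min\{m,M_y\}+1$. It follows that $\dim\calB\ge M-M^*+\ell-1$.

Adding a state increases $\nu$ by at most one. Since $|S|\le M$ and $M^*\le\min\{M,\ell m\}$, condition \eqref{eq:regular} gives
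\begin{align}\label{eq:count}
\nu(S)\le\ell-2+(|S|-\ell m)_+\le\ell-2+M-M^*<\dim\calB .
\end{align}

Define
\begin{align}\label{eq:VS}
V_S=\{(P_\theta(\phi))_{\theta\in S}:\phi\text{ bounded and measurable}\}.
\end{align}
Its annihilator is the space of linear relations, so it has codimension $\nu(S)$ in $\Real^S$. A signed measure that vanishes on all the $A_j$ is zero, so finitely many of their indicators already generate $V_S$. For each of the finitely many possible $S$, fix a linear map that takes $w\in V_S$ to a combination $\phi$ of these indicators with $f=w$ on $S$. Then $\|\phi\|$ and $\|f\|_{BL}$ are $O(\|w\|)$. We apply this map to
\begin{align*}
w=\bar b+\sum_gu_ga_g,\qquad b\in\calB,\quad u\in\Real^m .
\end{align*}

If $G$ is not identifiable, take $u=0$. By \eqref{eq:count}, some nonzero $b$ gives $w\in V_S$.

If $G$ is identifiable, impose on $(b,u)$ the $\nu(S)$ equations $w\in V_S$ and then the $m$ equations \eqref{eq:matched}. All are linear and homogeneous, so \eqref{eq:count} gives a nonzero solution. Since the $a_g$ are indicators of disjoint sets, \eqref{eq:b} yields
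\begin{align*}
\xi_\Theta(fa_g)=\sum_y\xi_Y(y)q_y(g)\beta_y+u_g\,\xi_\Theta(a_g).
\end{align*}
Subtracting \eqref{eq:matched}, we obtain
\begin{align*}
u_g\,\xi_\Theta(a_g)=(\xi_\Theta-\mu)(fa_g)-\sum_y(\xi_Y(y)-\sigma(y))\,q_y(g)\,\beta_y .
\end{align*}
Admissibility gives $\xi_\Theta(a_g)\ge\min_yq_y(g)>0$. Hence $\|u\|\le K_1\Delta(\|b\|+\|u\|)$ for a constant $K_1$. If $K\ge2K_1$, then
\begin{align*}
\|u\|\le2K_1\Delta\|b\|\le\|b\| .
\end{align*}
In particular, $b\ne0$.

In both cases, scale the solution so that $\|b\|=\kappa$, where the constant $\kappa$ is small enough for \eqref{eq:rule}. Then $\|f\|_{BL}=O(1)$, and $f-\bar b=O(\Delta)$ on $S$. Since $\xi_\Theta(\bar b)=\xi_Y(\beta)=0$, both $\mu(f)$ and $\sigma(\beta)$ are $O(\Delta)$. Finally,
\begin{align*}
(1+zf)\mu-\xi'_\Theta&=(1+zf)(\mu-\xi_\Theta)+z(f-\bar b)\,\xi_\Theta,\\
(1+z\beta)\sigma-\xi'_Y&=(1+z\beta)(\sigma-\xi_Y).
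\end{align*}
These are $O(\Delta)$ in $\|\cdot\|_*$ and $\|\cdot\|_1$, respectively. The normalizations in \eqref{eq:update} add at most $|\mu(f)|+|\sigma(\beta)|$. Thus $\Delta'=O(\Delta)$.
\end{IEEEproof}

\begin{Lemma}[Rounding]\label{lem:round}
There are $C,c>0$ with the following property. Let $T\ge C$ be an integer, and suppose that $\Delta\le e^{-CT}$ for $\xi=\xi^\circ$. Then at most $CT$ further sensors produce a decision with conditional error at most $\calE(\xi^\circ)+e^{-cT}$. For every outcome, the final posterior of $G$ is within $e^{-cT}$ of the convex hull of the $q_y$. If $G$ is identifiable, all the steps are matched.
\end{Lemma}
\begin{IEEEproof}
We first explain how to delete a small atom. The admissible measures on the atoms of $\xi^\circ$ form a polytope. Let $v_0$ be the smallest positive coordinate of any of its vertices. Suppose that an atom of $\xi$ has mass at most $\eta<v_0$, and write $\xi$ as a convex combination of vertices. The vertices that charge this atom have total weight at most $\eta/v_0$. Remove them and renormalize. The result is admissible and has smaller support, and $\Delta$ and $\calE$ change by $O(\eta)$.

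Let $\gamma=\kappa^2/(8M_0)$. Choose an integer $N\ge2$ with $K^{1/(N-1)}\le e^{\gamma/2}$, and put $T_j=N^{M_0-j}T$ for $j\in[M_0]$. Starting from $\xi^\circ$, run the following phases $j=1,2,\ldots$
\begin{enumerate}
\item If only one label is live, output it and stop.
\item Otherwise apply Lemma~\ref{lem:step} for $T_j$ steps, updating $\mu$, $\sigma$ and $\xi$ with the bits received.
\item If some atom now has mass at most $e^{-\gamma T_j}$, delete it. If not, declare failure, output any label and stop.
\end{enumerate}
There are at most $M_0$ phases and at most $N^{M_0}T$ steps.

The deletion after phase $j$ adds $O(e^{-\gamma T_j})$ to $\Delta$. At most $T_j/(N-1)$ steps follow it, and they multiply this contribution by at most $e^{\gamma T_j/2}$. The initial value of $\Delta$ is multiplied by at most $K^{N^{M_0}T}$. So, for large $C$, induction shows that
\begin{align}\label{eq:Delta}
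\Delta=O(e^{-\gamma T/2})
\end{align}
throughout, for every sequence of bits. In particular, Lemma~\ref{lem:step} and the deletion rule always apply. The claim about the posterior of $G$ follows from $|\mu(a_g)-\sum_y\xi_Y(y)q_y(g)|\le2\Delta$.

Each bit has conditional mean $\mu(f)=O(\Delta)$. By \eqref{eq:Delta}, the bits are within $O(Te^{-\gamma T/2})$ in total variation of independent fair signs. It therefore suffices to bound the expected final posterior error when the bits are fair.

Within a phase with $M$ atoms, let $\Gamma=\prod_i\xi(i)^{1/(2M)}$, where $i$ ranges over the atoms. Then $\sqrt{\min_i\xi(i)}\le\Gamma\le1$. By the inequality of arithmetic and geometric means, one step gives
\begin{align*}
\E\Bigl[\frac{\Gamma'}{\Gamma}\Bigm|\text{past}\Bigr]\le\frac1M\sum_i\frac{\sqrt{1+b(i)}+\sqrt{1-b(i)}}2\le1-\frac{\kappa^2}{8M}\le e^{-\gamma}.
\end{align*}
By Markov's inequality, phase $j$ fails with probability at most $e^{-\gamma T_j/2}$. Under fair bits, $\calE(\xi)$ is a martingale apart from the deletions, which change it by $O(e^{-\gamma T})$ in total. If the procedure ends with a single live label $y$, the posterior error is $\mu(c_y)\le\calE(\xi)+2\Delta$. The error is therefore at most $\calE(\xi^\circ)+O(Te^{-\gamma T/2})$. Take $c=\gamma/4$ and enlarge $C$.
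\end{IEEEproof}

We now prove the theorem. For (ii), apply Lemma~\ref{lem:round} from the start, with $\xi^\circ$ equal to the distribution of $(Y,\Theta)$ and $\Delta=0$.

For (i) and (iii), fix $\eta>0$ and run the steps of Lemma~\ref{lem:localize}. Call a prefix of length $t$ \emph{good} if it has a finite continuation such that the conditional error is at most $\calE(\xi^t)+\eta$, every final posterior of $G$ is within $\eta$ of the convex hull of the $q_y$, and all steps are matched if $G$ is identifiable. Lemma~\ref{lem:round} with $\xi^\circ=\xi^\infty$ shows that, almost surely, all sufficiently long prefixes are good. Note that goodness depends on the prefix alone.

Fix $t$ such that the prefix is good with probability at least $1-\eta$. Continue from each good prefix, and stop at the others, where the posterior of $G$ lies in the convex hull by admissibility. There are only $2^t$ prefixes, so this protocol is finite. Its error is at most
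\begin{align*}
\E[\calE(\xi^t)]+2\eta=\P(Y\ne H)+2\eta .
\end{align*}
If $G$ is identifiable, all steps are matched, which proves (i).

For (iii), first replace $Y$ with a small probability by an independent copy of itself. This moves every $q_y$ toward the prior of $G$, so that all the $q_y$ satisfy \eqref{eq:ip} strictly. For small $\eta$, every distribution within $\eta$ of their convex hull then satisfies \eqref{eq:ip}. This completes the proof.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Theorem~\ref{thm:emulate}, applied to a nearly optimal curator, shows that (i) implies (ii). In the problems of (iii), the curator $Y=H$ gives $P^*(0)=0$, so (ii) implies (iii).

Suppose that (i) fails. Since $|\Omega|\ge Lm$, there are $2\le\ell\le L$ and a set $S$ with $|S|=\ell m$ and $\nu(S)\ge\ell-1$. We construct a problem on $S$ that violates (iii). Let $V_S$ be as in \eqref{eq:VS}.

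\begin{Lemma}\label{lem:partition}
The set $S$ can be partitioned into $\ell$ blocks of size $m$ so that every vector in $V_S$ that is constant on each block is constant.
\end{Lemma}
\begin{IEEEproof}
Take $\ell-1$ independent relations, and let $\lambda_\theta\in\Real^{\ell-1}$ collect the coefficients of $P_\theta$ in them. The $\lambda_\theta$ span $\Real^{\ell-1}$. They sum to zero because each $P_\theta$ has total mass one. For a partition into blocks of size $m$, let $U$ be the $(\ell-1)\times\ell$ matrix whose columns are the sums of $\lambda_\theta$ over the blocks. Choose the partition to maximize the rank of $U$.

The kernel of $U$ contains the constants. It also contains the vector of block values of any element of $V_S$ that is constant on blocks. So it suffices to show that the rank is $\ell-1$.

Suppose not. Then there are a nonconstant $w$ with $Uw=0$ and a nonzero $v$ with $v^TU=0$. Exchanging $\theta$ in block $y$ with $\theta'$ in block $y'$ adds $(\lambda_{\theta'}-\lambda_\theta)(\mathbf e_y-\mathbf e_{y'})^T$ to $U$, where the $\mathbf e_y$ are the standard basis vectors. If $v\cdot\lambda_\theta\ne v\cdot\lambda_{\theta'}$ and $w_y\ne w_{y'}$, the two factors lie outside the column space and the row space of $U$, respectively, and the rank increases. Hence $v\cdot\lambda_\theta=v\cdot\lambda_{\theta'}$ whenever $w_y\ne w_{y'}$. As $w$ is not constant, $v\cdot\lambda_\theta$ is constant on $S$. Its sum is zero, so it vanishes. This contradicts the fact that the $\lambda_\theta$ span.
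\end{IEEEproof}

Let $\Theta$ be uniform on $S$, let $H$ be its block, and let $G$ be its position within the block. Then $H$ and $G$ are independent. Constants below depend only on this problem.

For $v\in\Real^S$, let $\osc(v)=\max v-\min v$, and let $\osc_H(v)$ be the largest oscillation within a block. By Lemma~\ref{lem:partition}, these seminorms have the same kernel on $V_S$. Thus $\osc\le K\osc_H$ on $V_S$ for some $K\ge1$. Put $\gamma=1/(2K)$, and call a positive vector $\Lambda$ \emph{flat} if $\max\Lambda\le(1+\gamma)\min\Lambda$. We claim that
\begin{align}\label{eq:osc}
\osc(v)\le2K\osc_H(v)\quad\text{if $\Lambda\in V_S$ is flat and }\Lambda v\in V_S ,
\end{align}
where the product is pointwise. To see this, scale $\Lambda$ and subtract a constant from $v$ so that $\min\Lambda=1$ and $\min v=0$. Then $0\le\Lambda v-v\le\gamma\osc(v)$, and the claim follows from
\begin{align*}
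\osc(v)\le\osc(\Lambda v)\le K\osc_H(\Lambda v)\le K\osc_H(v)+K\gamma\osc(v).
\end{align*}

Consider any public protocol. Given $\theta$, the sensors' observations and seeds are independent. The probability of a prefix is therefore $\Lambda_0(\theta)=\prod_{i\ge1}\Lambda_i(\theta)$, where $\Lambda_i(\theta)$ is the probability that the observation and seed of sensor $i$ are consistent with the prefix. For $i\ge1$, the vector $\Lambda_i$ lies in $V_S$, is initially equal to one, and changes only when sensor $i$ speaks. Let $\tau$ be the index of the first message after which some $\Lambda_i$, $i\ge0$, is not flat, with $\tau=\infty$ if there is none.

Given the prefix before message $t\le\tau$, let $v_z(\theta)$ be the probability that this message is $z$ under $\theta$. If sensor $i$ speaks, then $\Lambda_iv_z\in V_S$, so \eqref{eq:osc} applies to $v_z$. Let
\begin{align*}
D_t(\theta,\theta')=\sum_z\Bigl(\sqrt{v_z(\theta)}-\sqrt{v_z(\theta')}\Bigr)^2,\qquad D_t=\max_{\theta,\theta'}D_t(\theta,\theta').
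\end{align*}
Writing $\theta\sim\theta'$ for states in the same block, and omitting messages with $v_z=0$, we have
\begin{align*}
D_t\le\sum_z\frac{\osc(v_z)^2}{\max v_z}\le4K^2\sum_z\frac{\osc_H(v_z)^2}{\max v_z}\le16K^2\sum_{\theta\sim\theta'}D_t(\theta,\theta').
\end{align*}

Given the prefix, $I(G;Z_t\mid H)$ is the posterior average over $\theta$ of the relative entropy between the message distribution under $\theta$ and that under its block. Since $\Lambda_0$ is flat, every state has posterior probability at least $1/(2\ell m)$. Relative entropy dominates squared Hellinger distance. By the triangle inequality, the last sum is thus at most a constant times this conditional information. The chain rule gives
\begin{align}\label{eq:energy}
\E\sum_{t\le\tau}D_t\le C_1\,I(G;Z\mid H).
\end{align}

Fix $\theta,\theta'$ and $i\ge0$, and condition on $\Theta=\theta$. Let $R_i=\sqrt{\Lambda_i(\theta')/\Lambda_i(\theta)}$, stopped at $\tau$ or at the end of the protocol. Its square is a supermartingale that starts at one. Let $\mathcal T_i$ be the set of times at which sensor $i$ speaks, and let $\mathcal T_0$ be the set of all times. At a time $t\le\tau$ in $\mathcal T_i$, the process starts below $2$ and is multiplied by a factor with conditional mean $1-D_t(\theta,\theta')/2$. Its final value therefore satisfies
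\begin{align*}
\E_\theta(R_i-1)^2\le2(1-\E_\theta R_i)\le2\,\E_\theta\sum_{t\le\tau,\ t\in\mathcal T_i}D_t .
\end{align*}

If $\tau<\infty$, then $|R_i-1|\ge1-(1+\gamma)^{-1/4}$ for some $i$ and $\theta'$. Each time belongs to exactly two of the sets $\mathcal T_i$. Apply Markov's inequality, sum over $i$ and $\theta'$, and average over $\theta$. With \eqref{eq:energy}, this yields
\begin{align*}
\P(\tau<\infty)\le C_2\,I(G;Z\mid H),
\end{align*}
where $C_2$ does not depend on the number of sensors or messages.

If $\tau=\infty$, every decision has posterior error at least $(\ell-1)m/(2\ell m)\ge1/4$. Hence $P_e=\P(\hH\ne H)$ satisfies
\begin{align*}
4P_e+C_2\,I(G;Z\mid H)\ge1 .
\end{align*}
By Fano's inequality, $I(G;Z\mid H)\le I(G;Z)+I(G;H\mid Z)\le I(G;Z)+h_2(P_e)+P_e\log L$, where $h_2$ is the binary entropy function. So $P_e+I(G;Z)$ is bounded away from zero, and (iii) fails.

\section{Proof of Theorem~\ref{thm:dependent}}\label{app:dependent}

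For the analysis, draw $Y$ from $W(\cdot\mid X)$ in advance, using independent randomness. Let $S\subset\calX^s$ be the support of $X$ given the messages so far. If a set $J$ of coordinates does not separate the points of $S$, adding a suitable coordinate increases the number of values that $X^J$ takes on $S$. Hence some $J$ with $|J|\le d$ gives at least $\min\{|S|,d+1\}$ values.

Suppose that $|S|\ge d+1$. Consider functions $\phi$ of these values such that, for each $y$,
\begin{align*}
\E[\phi(X^J)\mid Y=y,\ G=g,\ \text{past messages}]
\end{align*}
is the same for all $g$ for which it is defined. There are at most $d-1$ equations in at least $d+1$ unknowns, so there is a nonconstant solution. Constants are also solutions, so we may normalize it to have minimum $-1$ and maximum $1$. The gateway broadcasts a sign with mean $\phi(X^J)$. By induction, the transcript remains independent of $G$ given $Y$. Either outcome permanently excludes a value of $X^J$, so there are at most $(s|\calX|)^d$ such steps.

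When $|S|\le d$, the value of $X^J$ determines $X$ within $S$. The gateway then samples from $W(\cdot\mid X)$ and broadcasts the result. The earlier messages are independent of $Y$ given $X$, so we may identify this sample with $Y$. This proves the first claim.

For the second, let $X$ be uniform on $\{000,100,110,111\}$, let $G$ record $X^2$, and let $Y=H$ record the parity of $X$. Independence of $G$ and the transcript given $Y$ forces the likelihood of every prefix to depend only on the parity. Any two coordinates fail to separate two consecutive points of the list, and consecutive points have opposite parities. By induction, every prefix of a protocol of size two has the same likelihood at all four points. Such a protocol cannot output $H$.

\section{Proof of Theorem~\ref{thm:rounds}}\label{app:rounds}

Let $u_j$ be the probability of deciding $1$ in state $j$, so that the error is $(1-u_1+u_2+u_3)/3$. The lower bound in \eqref{eq:ip} for $g=2$ gives
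\begin{align*}
u_3\ge\zeta(u_1+u_2),\qquad\zeta=\frac1{3e^\epsilon-1}\le\frac12 .
\end{align*}
The curator $(u_1,u_2,u_3)=(1,0,\zeta)$ gives the event $G=2$ the posterior probabilities $e^{-\epsilon}/3$ and $(3e^\epsilon-2)/(6e^\epsilon-3)$. Direct substitution shows that it satisfies \eqref{eq:ip}, so $P^*(\epsilon)\le\zeta/3$. If $p_j$ is the distribution of the transcript in state $j$, then
\begin{align}\label{eq:gap}
\P(\hH\ne H)-P^*(\epsilon)\ge\frac{(1-\zeta)(1-u_1)+(1+\zeta)u_2}{3}\ge\frac16\sum_z\min\{p_1(z),p_2(z)\}.
\end{align}

Fix a prefix $z$ consisting of complete rounds, and put $a=p_1(z)/(p_1(z)+p_2(z))\in(0,1)$. Let $Q_j$ be the conditional distribution of the next round in state $j$. By the factorization in Appendix~\ref{app:main}, $Q_j=\bigotimes_iQ_j^i$ is a product over sensors, and $Q^i_j\le B^2Q^i_k$ for all $j,k$. Privacy of the transcript implies privacy of its prefixes. Applying \eqref{eq:ip} before and after the round gives
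\begin{align}\label{eq:dominate}
Q_3\ge e^{-4\epsilon}\bigl(aQ_1+(1-a)Q_2\bigr).
\end{align}

Suppose that $\epsilon=0$. Then \eqref{eq:dominate} is an equality. Let $F$ and $F'$ be functions of the messages of distinct sensors $i$ and $i'$. Their covariance under the product $Q_3$ is
\begin{align*}
0=a(1-a)\,(Q_1^i-Q_2^i)(F)\,(Q_1^{i'}-Q_2^{i'})(F').
\end{align*}
So $Q_1^i\ne Q_2^i$ for at most one sensor in each round. (This is the three-term case of a known property of linearly dependent product tensors \cite{LP21}.) Hence $p_2\ge B^{-2r}p_1$, and \eqref{eq:gap} gives the first bound.

Suppose that $\epsilon>0$, and write $\rho(p,p')=\sum\sqrt{pp'}$. For one sensor, let $\rho_{jk}=\rho(Q^i_j,Q^i_k)$. We have $\rho_{12}\ge1/B$. The triangle inequality for Hellinger distance then gives
\begin{align*}
-\log\rho_{12}\le B(1-\rho_{12})\le2B(2-\rho_{13}-\rho_{23})\le-2B\log(\rho_{13}\rho_{23}).
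\end{align*}
Sum over the sensors and use \eqref{eq:dominate}. With $k=4\epsilon+\log2$, we obtain
\begin{align*}
\rho(Q_1,Q_2)\ge\bigl(\rho(Q_1,Q_3)\rho(Q_2,Q_3)\bigr)^{2B}\ge\Bigl(e^{-k}\cdot2\sqrt{a(1-a)}\Bigr)^{2B}.
\end{align*}
Let $\rho_t$ be the value of $\rho(p_1,p_2)$ after $t$ rounds. It equals the mean of $2\sqrt{a(1-a)}$ under $(p_1+p_2)/2$. By Jensen's inequality, $\rho_{t+1}\ge e^{-2Bk}\rho_t^{2B+1}$. Since $\rho_0=1$, it follows that $-\log\rho_r\le k((2B+1)^r-1)$. By the Cauchy--Schwarz inequality, $\sum_z\min\{p_1,p_2\}\ge\rho_r^2/2$. Substituting this into \eqref{eq:gap} gives the second bound.

\end{document}
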